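\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{ND}{ND}
\newtheorem{NGS}{NG}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\FB}{\mathcal{F}^1_B}
\newcommand{\LW}{\widehat L_{\mathrm W}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{A Short Proof of the Error Bounds for\\ Wasserstein Generative Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the non-asymptotic error bounds of Song, Wang, Shen, Lin and Huang for Wasserstein generative regression, for the same estimator and architectures and with the same rates, logarithmic factors included. The main idea is to regard the simulated noise as part of each observation. The Monte Carlo error then becomes an exact variance term, and the adversarial loss acts as a nonnegative penalty in an ordinary least squares problem. The approximating generator and discriminator are written down directly. The proof dispenses with a restrictive technical condition of the original analysis and needs fewer noise samples.
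\end{abstract}

\noindent\textbf{Keywords}: Conditional generator, metric entropy, nonparametric regression, ReLU networks, Wasserstein distance.

\section{Introduction}

A conditional distribution can be learned through a generator, a map that turns a covariate and independent noise into a draw of the response. Generators are often trained against a discriminator. Error bounds for such methods have been obtained from oracle inequalities, both for unconditional distributions \citep{liang21,huang22} and for conditional ones \citep{liu21}.

\citet{song23} introduced Wasserstein generative regression (WGR), which adds to the adversarial loss a least squares loss for a Monte Carlo average of the generator. Their main result, stated as Theorems 1 and 2, bounds the errors of the fitted regression function and of the fitted distribution. Their Theorem 3 is a variant with varying weights. The proof treats six error terms in nine lemmas. It imports the approximation theorem of \citet{jiao23}, which rests on bit extraction, and a Sobolev-norm approximation result of \citet{hon22}. We know of no other proof.\footnote{Numbering and comparisons refer to the arXiv version of June 2023. We have not examined the proofs accompanying the journal version.}

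We prove all three theorems by a shorter argument that uses neither of these results. First, we never compare the Monte Carlo average with its expectation uniformly over the generators. A variance identity and Jensen's inequality replace that empirical process, and they also remove the original Condition 4. Second, one randomized rounding formula gives the approximating discriminator, its error and its Lipschitz constant, in place of two long lemmas. Third, the prescribed generator is wide enough to store its Taylor coefficients in a plain table, so no bit extraction is needed. Finally, the stochastic terms in the main result all follow from one entropy integral. The outside inputs are four standard facts, stated in Appendix \ref{app:C}.

The individual tools have earlier sources. Our discriminator is the piecewise linear interpolant on the Kuhn triangulation, used for ReLU networks by \citet{yar18} and \citet{hong24}, and we write it in the probabilistic form of the extension of \citet{lovasz83}. The generator rate is due, in the stronger uniform norm, to \citet{kohler21}; see \citet{nagler26} for sharp results. Our short $L_2$ proof uses tables of $N^2$ values in width $O(N)$, as in \citet{shen19}, and steep ramps, as in \citet{petersen18}. The entropy bound joins the counting argument of \citet{bartlett19} to the sampling argument of \citet{dudley78}. For varying weights we use offset symmetrization \citep{lrs15}.

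Section \ref{sec:method} recalls the estimator, Section \ref{sec:error} states the results, and Section \ref{sec:concl} concludes. The appendices contain the complete proofs.

\section{Method}\label{sec:method}

\subsection{Conditional generator and objective function}

Let $(X,Y)\in\R^d\times\R^q$, and let $\eta\in\R^m$ be noise independent of $X$. Put
\[
p=d+q\ge2,\qquad s=d+m\ge 2 .
\]
Let $g^*$ be a conditional generator, so that $(X,g^*(X,\eta))$ has the law of $(X,Y)$. Write $\mu_g(x)=\E_\eta g(x,\eta)$ and $\mu^*=\mu_{g^*}$. Thus $\mu^*(X)=\E(Y\mid X)$.

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$. Independently of these, we draw independent copies $\eta_i$ and $\eta_{ij}$, $j\le J$, of $\eta$. Define
\[
Z_i=(X_i,Y_i,\eta_{i1},\dots,\eta_{iJ}),\qquad g^J(Z_i)=\frac1J\sum_{j=1}^Jg(X_i,\eta_{ij}),
\]
\[
\LW(g,f)=\frac1n\sum_{i=1}^n\{f(X_i,g(X_i,\eta_i))-f(X_i,Y_i)\},\qquad
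\Delta(g)=\sup_{f\in\cD}\LW(g,f).
\]
Given weights $\lambda_l,\lambda_w\ge0$ with sum one, the WGR estimator $\hat g$ is a measurable minimizer over $g\in\cG$ of
\begin{equation}\label{eq:obj}
\frac{\lambda_l}n\sum_{i=1}^n\|Y_i-g^J(Z_i)\|^2+\lambda_w\Delta(g).
\end{equation}

\subsection{ReLU feedforward neural networks}

Let $\sigma(t)=\max(t,0)$. Denote by $\mathcal{NN}(k,k',w,H)$ the ReLU networks from $\R^k$ to $\R^{k'}$ with at most $H$ hidden layers, each of width at most $w$. The weights are unrestricted. Fix $B_0>0$, put $\Omega=[-B_0,B_0]^p$, and let $\Gamma$ be the support of $(X,\eta)$. The generator and discriminator classes are
\begin{align*}
\cG&=\{g\in\mathcal{NN}(s,q,W_\cG,H_\cG): g(\Gamma)\subseteq[-B_0,B_0]^q\},\\
\cD&=\{f\in\mathcal{NN}(p,1,W_\cD,H_\cD): f\text{ is $K_\cD$-Lipschitz on }\Omega\}.
\end{align*}
The range restriction in $\cG$ is the one that \citet{song23} impose through their Condition 1.

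\section{Error analysis and convergence}\label{sec:error}

\subsection{Error decomposition}

Let $\FB$ be the class of 1-Lipschitz functions on $\R^p$ bounded by a fixed $B>0$. The two errors to be bounded are
\[
R(g)=\E\|\mu_g(X)-\mu^*(X)\|^2,\qquad
\rho(g)=\sup_{h\in\FB}\{\E h(X,g(X,\eta))-\E h(X,Y)\}.
\]
The second is the integral probability metric $d_{\FB}(P_{X,g},P_{X,Y})$. We also put
\[
\ell_g(Z_i)=\|Y_i-g^J(Z_i)\|^2-\|Y_i-\mu^*(X_i)\|^2,\qquad
v(g)=\E\|g(X,\eta)-\mu_g(X)\|^2,
\]
and $\|g\|_{L_2}^2=\E\|g(X,\eta)\|^2$. Write $P_n$ for an average over $i\le n$ and $P$ for the corresponding population mean. There are three stochastic errors:
\begin{align*}
\cE_1&=\E\sup_{g\in\cG}\big(\tfrac12P\ell_g-P_n\ell_g\big),\\
\cE_2&=\E\sup_{f\in\cD}|(P_n-P)f(X,Y)|,\\
\cE_3&=\E\sup_{h\in\FB,\ g\in\cG\cup\{g^*\}}|(P_n-P)h(X,g(X,\eta))|.
\end{align*}

\begin{lemma}\label{lem:dec}
Suppose that $(X,Y)\in\Omega$ almost surely. For every nonrandom $g\in\cG$,
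\begin{align}
P\ell_g&=R(g)+v(g)/J,\label{eq:var}\\
\E\{\tfrac12\lambda_lP\ell_{\hat g}+\lambda_w\Delta(\hat g)\}
&\le\lambda_l(P\ell_g+\cE_1)+\lambda_w(K_\cD\|g-g^*\|_{L_2}+2\cE_2),\label{eq:basic}\\
\E\rho(\hat g)&\le\E\sup_{h\in\FB}\LW(\hat g,h)+2\cE_3.\label{eq:ipm}
\end{align}
\end{lemma}

Since $0\in\cD$, we have $\Delta\ge0$. Both terms on the left of \eqref{eq:basic} are therefore nonnegative, and the inequality bounds each of them.

\subsection{Non-asymptotic error bounds}

Let $\beta>0$, and let $\beta_0$ be the largest integer strictly below $\beta$. We use the first three conditions of \citet{song23}. As in their Lemma 5, smoothness is understood on the cube.

\begin{condition}\label{C1}
$(X,Y)\in\Omega$ almost surely.
\end{condition}
\begin{condition}\label{C2}
$\eta\in[-B_0,B_0]^m$ almost surely.
\end{condition}
\begin{condition}\label{C3}
On $[-B_0,B_0]^s$, the partial derivatives of order at most $\beta_0$ of each coordinate of $g^*$ are bounded by $B_1$, and those of order $\beta_0$ are $(\beta-\beta_0)$-H\"older with constant $B_1$.
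\end{condition}

The architectures are also theirs. Set
\[
a=\frac{\beta}{2\beta+\max\{3s,\,2\beta(p+1)\}},\qquad b=\frac{3sa}{2\beta},
\]
and $W=\lceil n^a\rceil$, $\bar W=\lceil n^b/\log^2n\rceil$, $\bar H=\lceil\log n\rceil$.

\begin{ND}
$W_\cD=W^p\{9(W+1)+5p-1\}$, $H_\cD=3+14p(p-1)$, and $K_\cD\le54B2^p\sqrt p\,W^2$.
\end{ND}
\begin{NGS}
$W_\cG=38q(\beta_0+1)^23^ss^{\beta_0+1}\bar W\lceil\log_2(8\bar W)\rceil$ and
$H_\cG=21(\beta_0+1)^2\bar H\lceil\log_2(8\bar H)\rceil+2s$.
\end{NGS}

Throughout, $n\ge2$. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $d,q,m,\beta,B,B_0,B_1$ and the constants in the hypotheses of the statement at hand. Put
\[
r_n=n^{-a}(\log n)^{\frac{2\beta}{m+d}\vee1},\qquad r_n'=n^{-3a}(\log n)^{\frac{2\beta}{m+d}\vee2}.
\]

\begin{theorem}\label{thm:1}
Assume Conditions \ref{C1}--\ref{C3}, {\bf ND} 1, {\bf NG} 1 and $J\gtrsim n^a$. If $\lambda_l>0$, then
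\[
\E R(\hat g)\le Cr_n/\lambda_l .
\]
\end{theorem}

\begin{theorem}\label{thm:2}
Assume Conditions \ref{C1}--\ref{C3}, {\bf ND} 1, {\bf NG} 1 and $J\gtrsim n^a$. If $\lambda_w>0$ and $K_\cD\ge\kappa$ for a constant $\kappa>0$, then
\[
\E\rho(\hat g)\le Cr_n/\lambda_w .
\]
\end{theorem}

For fixed weights these are Theorems 1 and 2 of \citet{song23}, with $J\gtrsim n$ relaxed to $J\gtrsim n^a$. Their discriminator approximation (Lemmas 6 and 7) takes $K_\cD$ at the upper limit in {\bf ND} 1. Theorem \ref{thm:2} covers this value and all smaller ones down to a constant. Their Lemmas 8 and 9 also assume a sup-norm bound on $\cD$, which {\bf ND} 1 does not provide and which we do not need.

We have omitted their Condition 4, which reads as follows: for each covariate value $x$ there is a point $\eta_x$ such that
\begin{equation}\label{eq:C4}
\|\mu_g(x)-\mu_{\tilde g}(x)\|_1\le\|g(x,\eta_x)-\tilde g(x,\eta_x)\|_1\quad\text{for all }g,\tilde g\in\cG .
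\end{equation}
This omission matters. Take $\tilde g=0$, and let each coordinate of $g$ be a small positive multiple of $\|\eta-\eta_x\|_1$. Then \eqref{eq:C4} forces $\eta=\eta_x$ almost surely.

The same decomposition handles weights that change with $n$.

\begin{theorem}\label{thm:3}
Assume Conditions \ref{C1}--\ref{C3}, {\bf ND} 1 and {\bf NG} 1. Let $2\beta(p+1)\ge3s+\beta$, so that $a=1/\{2(d+q+2)\}$. If $\lambda_w=O(n^{-2a})$ and $J\gtrsim n^{3a}$, then
\[
\E R(\hat g)\le Cr_n'.
\]
Moreover, $\E\rho(\hat g)\to0$ if either (i) $K_\cD\ge\kappa>0$ and $\lambda_w/r_n'\to\infty$, or (ii) condition \eqref{eq:C4} holds.
\end{theorem}

The original Theorem 3 assumes \eqref{eq:C4} and $J\gtrsim n^{3a+b}$, so it is included. Case (i) allows nondegenerate noise and contains the choice $\lambda_w\asymp n^{-2a}$ used in the original proof.

\section{Conclusions}\label{sec:concl}

WGR can be analyzed as penalized least squares for the enlarged observations $Z_i$. Averaging over $J$ noise draws adds $v(g)/J$ to the risk and does not increase the uniform entropy. These two facts and two explicit networks recover the known bounds under weaker assumptions. We make no claim that the rates are optimal and, like the original analysis, we do not treat optimization error.

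\begin{appendices}

\section{Proof of Lemma \ref{lem:dec}}

The residual $Y_1-\mu^*(X_1)$ has mean zero given $X_1,\eta_{11},\dots,\eta_{1J}$. Hence $P\ell_g=\E\|g^J(Z_1)-\mu^*(X_1)\|^2$. Given $X_1$, the vector $g^J(Z_1)$ is an average of $J$ independent, identically distributed vectors with mean $\mu_g(X_1)$. This gives \eqref{eq:var}.

Since $\hat g$ minimizes \eqref{eq:obj},
\[
\lambda_lP_n\ell_{\hat g}+\lambda_w\Delta(\hat g)\le\lambda_lP_n\ell_g+\lambda_w\Delta(g).
\]
Take expectations. On the left, $\E P_n\ell_{\hat g}\ge\frac12\E P\ell_{\hat g}-\cE_1$. On the right, the Lipschitz property gives $\E\Delta(g)\le K_\cD\|g-g^*\|_{L_2}+\E\Delta(g^*)$. The samples $(X_i,g^*(X_i,\eta_i))_{i\le n}$ and $(X_i,Y_i)_{i\le n}$ have the same law, so $\E\Delta(g^*)\le2\cE_2$ by the triangle inequality. This proves \eqref{eq:basic}.

Finally, replace the two means in $\rho(\hat g)$ by sample averages. By the same equality in law, each replacement costs at most $\cE_3$ in expectation. This proves \eqref{eq:ipm}. \qed

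\section{Proofs of the main theorems}

As $R$ and $\rho$ are bounded on $\cG$, we may assume in this appendix and the next that $n$ exceeds a sufficiently large constant. The choices in Section \ref{sec:error} give
\begin{equation}\label{eq:orders}
\begin{gathered}
(p+2)a\le\tfrac12,\qquad a+b\le\tfrac12,\qquad W_\cD\asymp W^{p+1},\qquad K_\cD\lesssim W^2\asymp n^{2a},\\
W_\cG\asymp\frac{n^b}{\log n},\qquad H_\cG\asymp\log n\,\log\log n,\qquad
V:=(W_\cG H_\cG)^2\log n\lesssim n^{2b}\log^2n .
\end{gathered}
\end{equation}

\subsection*{Proof of Theorem \ref{thm:1}}

Apply \eqref{eq:basic} to the network $\bar g$ of Lemma \ref{lem:gen}. It satisfies $K_\cD\|\bar g-g^*\|_{L_2}\lesssim r_n$. By \eqref{eq:var} and Jensen's inequality, $P\ell_{\bar g}\le\|\bar g-g^*\|_{L_2}^2+qB_0^2/J\lesssim n^{-3a}+J^{-1}$. Lemma \ref{lem:stoch} gives $\cE_2\lesssim r_n$. Since $R(\hat g)\le P\ell_{\hat g}$, we obtain
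\begin{equation}\label{eq:master}
\lambda_l\E R(\hat g)+\lambda_w\E\Delta(\hat g)\le 2\lambda_l\cE_1+C(n^{-3a}+J^{-1}+\lambda_wr_n).
\end{equation}
By Lemma \ref{lem:stoch} and $J\gtrsim n^a$, the right side is $O(r_n)$. \qed

\subsection*{Proof of Theorem \ref{thm:2}}

By \eqref{eq:ipm} and Lemmas \ref{lem:disc} and \ref{lem:stoch},
\begin{equation}\label{eq:rho}
\E\rho(\hat g)\le\frac{\sqrt p}{\kappa}\E\Delta(\hat g)+\frac{2\sqrt p}W+2\cE_3\lesssim\E\Delta(\hat g)+r_n .
\end{equation}
Now \eqref{eq:master}, which also holds when $\lambda_l=0$, gives $\E\Delta(\hat g)\lesssim r_n/\lambda_w$. \qed

\subsection*{Proof of Theorem \ref{thm:3}}

The hypothesis on $\beta$ gives $2b\le(2p+1)a=1-3a$. By Lemma \ref{lem:fast}, $\cE_1\le CV/n\lesssim n^{-3a}\log^2n$. The right side of \eqref{eq:master} is therefore $O(r_n')$, and the first claim follows because $\lambda_l\to1$. In case (i), \eqref{eq:rho} gives $\E\rho(\hat g)\lesssim r_n'/\lambda_w+r_n\to0$. In case (ii), $\eta$ is constant, as shown after \eqref{eq:C4}. Then $\rho(g)\le\|g-g^*\|_{L_2}=R(g)^{1/2}$ for all $g\in\cG$, and the first claim applies. \qed

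\section{Supporting lemmas}\label{app:C}

Conditions \ref{C1}--\ref{C3}, {\bf ND} 1 and {\bf NG} 1 are in force. For a class $\cU$ of functions of a random vector, let $\Ent(\epsilon,\cU)$ be the supremum of the logarithm of its $\epsilon$-covering number in $L_2(Q)$, over finitely supported probability measures $Q$ on the support of that vector. Centers are taken in $\cU$; allowing arbitrary centers changes the radius by at most a factor of two. We use the following facts.

\begin{itemize}
\item[(F1)] \emph{Dudley's bound} \citep[Theorem 5.22, with symmetrization]{wain19}. If all $u\in\cU$ satisfy $|u|\le A$, and $0<\delta\le A$, then, with a universal constant,
\[
\E\sup_{u\in\cU}|(P_n-P)u|\lesssim\delta+n^{-1/2}\int_\delta^{2A}\sqrt{1+\Ent(\epsilon,\cU)}\,d\epsilon .
\]
\item[(F2)] \emph{The Kolmogorov--Tikhomirov bound} \citep[Theorem 2.7.1]{vw96}. The 1-Lipschitz functions on $\Omega$ bounded by a fixed constant have a sup-norm $\epsilon$-net of log-cardinality $O(\epsilon^{-p})$.
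\item[(F3)] \emph{Warren's bound} \citep[Theorem 8.3]{ab99}. For real polynomials $\pi_1,\dots,\pi_N$ in $S$ variables, of degree at most $D\ge1$, the vector $(1\{\pi_i>0\})_{i\le N}$ takes at most $(4eND)^S$ values.
\item[(F4)] \emph{Approximate multiplication} \citep[Proposition 3]{yar17}. On a fixed square, and for $0<\delta\le1/2$, the product $xy$ is uniformly within $\delta$ of a ReLU network of width and depth $O(\log(1/\delta))$.
\end{itemize}
When building networks, we pass values from layer to layer by $t=\sigma(t)-\sigma(-t)$.

We begin with the two approximation errors.

\begin{lemma}\label{lem:disc}
If $K_\cD\ge\kappa$, then for every $h\in\FB$ there is a function $f$ such that $(\kappa/\sqrt p)f\in\cD$ and $\sup_\Omega|f-h|\le\sqrt p/W$.
\end{lemma}

\begin{proof}
Let $U$ be one uniform variable on $[0,1)$, let $\mathbf 1=(1,\dots,1)$, and set
\[
f(z)=\E\,h\big(\lfloor Wz+U\mathbf 1\rfloor/W\big),
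\]
with integer parts taken coordinatewise. Rounding moves each coordinate by at most $1/W$, so $|f-h|\le\sqrt p/W$. The variable $\lfloor t+U\rfloor$ is nondecreasing in $t$ and has mean $t$. Hence $\E|\lfloor t+U\rfloor-\lfloor t'+U\rfloor|=|t-t'|$, and $|f(z)-f(z')|\le\|z-z'\|_1\le\sqrt p\,\|z-z'\|$.

The rounded vector equals $k\in\mathbb Z^p$ exactly when $k_l-Wz_l\le U<k_l-Wz_l+1$ for all $l$. Therefore
\[
f(z)=\sum_{k\in\mathbb Z^p}h(k/W)\,\sigma\Big(1+\min_{l}\{0\wedge(k_l-Wz_l)\}-\max_l\{0\vee(k_l-Wz_l)\}\Big).
\]
Only $O(W^p)$ terms are nonzero on $\Omega$. Since $u\vee u'=u+\sigma(u'-u)$, each term is a network of constant width and depth $p+1\le H_\cD$. The total width is $O(W^p)$, which is at most $W_\cD$.
\end{proof}

\begin{lemma}\label{lem:gen}
There is $\bar g\in\cG$ with $\|\bar g-g^*\|_{L_2}\lesssim W_\cG^{-2\beta/s}\asymp n^{-3a}(\log n)^{2\beta/s}$.
\end{lemma}

\begin{proof}
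For each integer $N\ge2$, we approximate one coordinate of $g^*$ with $L_2$ error $O(N^{-2\beta/s})$ by a $[-B_0,B_0]$-valued network of width $O(N)$ and depth $O(\log N)$. This suffices: if $N$ is the integer part of a small multiple of $W_\cG$, then $\log N=o(H_\cG)$, and $q$ such networks fit side by side in $\cG$. Rescale the input cube to $[0,1]^s$.

\emph{Step 1: Taylor expansion.} Let $M=\lfloor N^{2/s}\rfloor$, and note that $M\le N$ because $s\ge2$. Divide the cube into $M^s$ cells of side $1/M$. The cell containing $z$ has the index
\[
k(z)=\sum_{l=1}^sM^{l-1}\sum_{r=1}^{M-1}1\{z_l>r/M\}\in\{0,\dots,N^2-1\},
\]
which is computed by $O(N)$ threshold units. Taylor's theorem on each cell gives uniformly bounded coefficients $c_\alpha(k)$ such that $\sum_{|\alpha|\le\beta_0}c_\alpha(k(z))z^\alpha$ is uniformly within $O(M^{-\beta})=O(N^{-2\beta/s})$ of the target.

\emph{Step 2: Table lookup.} Any map $T:\{0,\dots,N^2-1\}\to[0,1]$ is computed by three hidden layers of width $O(N)$. Indeed, $1\{k\ge r\}=\sigma(k-r+1)-\sigma(k-r)$ for integers $k,r$. So one layer gives $e_i=1\{Ni\le k<N(i+1)\}$ for $0\le i<N$. A second gives $e_j'=1\{k-N\sum_iie_i=j\}$ for $0\le j<N$. A third gives
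\[
T(k)=\sum_{j=0}^{N-1}\sigma\Big(e_j'-1+\sum_{i=0}^{N-1}T(Ni+j)e_i\Big).
\]

\emph{Step 3: Assembly.} After an affine rescaling, Step 2 computes each $c_\alpha(k(z))$. The Taylor polynomial then needs a bounded number of products of bounded numbers. Carry these out by (F4) with $\delta\asymp N^{-2\beta/s}$, and clip the output to $[-B_0,B_0]$ with one more layer. The error on $\Gamma$ is $O(N^{-2\beta/s})$.

It remains to replace each threshold $1\{t>0\}$ of Step 1 by $\sigma(Lt)-\sigma(Lt-1)$. At every fixed $z$, the output is unchanged once $L$ is large enough. By bounded convergence, some finite $L$ gives $L_2$ error $O(N^{-2\beta/s})$.
\end{proof}

The stochastic errors rest on the following entropy bound.

\begin{lemma}\label{lem:ent}
Let $\cU$ be a class of real-valued ReLU networks with fixed input dimension, width at most $w\ge2$ and depth at most $H\ge1$, all bounded by $A$ on the support of the input. For $0<\epsilon\le A$,
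\[
\Ent(\epsilon,\cU)\lesssim(wH)^2\log(wHA/\epsilon).
\]
\end{lemma}

\begin{proof}
Embed the networks in one architecture with $S=O(w^2H)$ parameters, and fix $N$ pairs $(z_i,t_i)$. Once the on/off states of the earlier layers at all $z_i$ are prescribed, the pre-activations of the next layer are at most $Nw$ polynomials of degree at most $H+1$ in the parameters. The same holds at the output for $u(z_i)-t_i$. Applying (F3) layer by layer shows that $(1\{u(z_i)>t_i\})_{i\le N}$ takes at most $\{4eNw(H+1)\}^{S(H+1)}$ values.

Now let $M\ge3$ members of $\cU$ be $\epsilon$-separated in $L_2(Q)$. Draw the pairs independently from $Q\times\mathrm{Uniform}[-A,A]$. One pair distinguishes two of these members $u,u'$ with probability $Q|u-u'|/(2A)\ge\epsilon^2/(4A^2)$. By a union bound, some choice of $N=\lceil8(A/\epsilon)^2\log M\rceil$ pairs distinguishes all $M$ members. Hence
\[
\log M\le\tau\{\log(wHA/\epsilon)+\log\log M\},\qquad\tau=C(wH)^2 .
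\]
Since $\log\log M\le(\log M)/(2\tau)+\log(2\tau)$, this bounds $\log M$ as claimed. A maximal separated set is a net.
\end{proof}

\begin{lemma}\label{lem:stoch}
Each of $\cE_1,\cE_2,\cE_3$ is at most $Cn^{-a}\log n$.
\end{lemma}

\begin{proof}
\emph{Step 1: The generator terms.} Lemma \ref{lem:ent}, applied to each coordinate, gives $\Ent(\epsilon,\cG)\lesssim V$ for $\epsilon\gtrsim1/n$. Given a measure $Q$ for $Z_1$, let $\bar Q$ be the average over $j\le J$ of its marginals for $(X_1,\eta_{1j})$. By boundedness and Jensen's inequality,
\[
\|\ell_g-\ell_{g'}\|_{L_2(Q)}\lesssim\|g^J-(g')^J\|_{L_2(Q)}\le\|g-g'\|_{L_2(\bar Q)} .
\]
Thus $\cL=\{\ell_g:g\in\cG\}$ satisfies, uniformly in $J$,
\begin{equation}\label{eq:entL}
\Ent(1/n,\cL)\lesssim V .
\end{equation}
Next, $|h(x,g)-h'(x,g')|\le\sup_\Omega|h-h'|+\|g-g'\|$ on $\Gamma$. So by (F2), the class defining $\cE_3$ has entropy $O(W^p+V)$ at radius $1/W$. Both classes are uniformly bounded, and $\cE_1\le\E\sup_g|(P_n-P)\ell_g|$ because $P\ell_g\ge0$. By (F1) with $\delta=1/W$ and \eqref{eq:orders},
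\[
\max(\cE_1,\cE_3)\lesssim W^{-1}+\sqrt{(W^p+V)/n}\lesssim n^{-a}\log n .
\]

\emph{Step 2: The discriminator term.} Constants cancel in $\cE_2$, so we may replace $\cD$ by $\cD_0=\{f\in\cD:f(0)=0\}$. Its members are $O(W^2)$ on $\Omega$. For $1/W\le\epsilon\le1$, Lemma \ref{lem:ent} gives $\Ent(\epsilon,\cD_0)\lesssim W^{2p+2}\log n$. For $\epsilon\ge1$, (F2) gives $\Ent(\epsilon,\cD_0)\lesssim(W^2/\epsilon)^p$. By (F1) with $\delta=1/W$,
\[
\cE_2\lesssim\frac1W+\frac{W^{p+1}\sqrt{\log n}}{\sqrt n}+\frac{W^p}{\sqrt n}\int_1^{CW^2}\epsilon^{-p/2}\,d\epsilon\lesssim n^{-a}\log n,
\]
where we used $p\ge2$ and $(p+2)a\le1/2$.
\end{proof}

The proofs of Theorems \ref{thm:1} and \ref{thm:2} are now complete. The last lemma is needed only for Theorem \ref{thm:3}.

\begin{lemma}\label{lem:fast}
$\cE_1\le CV/n$.
\end{lemma}

\begin{proof}
Let $A=16qB_0^2$. Then $|\ell_g|\le A$ and $\ell_g^2\le A\|g^J-\mu^*\|^2$. So $\ell=\ell_g/A$ satisfies $|\ell|\le1$ and $P\ell^2\le P\ell$. Put $u=\ell-\ell^2/4$. As $u^2\le4\ell^2$,
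\[
\tfrac12P\ell-P_n\ell\le(P-P_n)\ell-\tfrac12P\ell^2\le(P-P_n)u-\tfrac1{16}(P+P_n)u^2 .
\]
Replace $P$ by the average over an independent copy of the sample, using Jensen's inequality. Then exchange paired observations according to independent uniform signs $\xi_i$. This gives
\[
\cE_1\le\frac{2A}n\,\E\sup_{g\in\cG}S_g,\qquad S_g=\sum_{i=1}^n\Big\{\xi_iu(Z_i)-\frac{u(Z_i)^2}{16}\Big\}.
\]
Condition on the sample and restrict $\ell_g$ to a minimal $1/n$-net of $\cL$ in $L_2(P_n)$. This changes the supremum by $O(1)$. Since $\cosh t\le e^{t^2/2}$, we have $\E_\xi e^{S_g/8}\le1$. By Jensen's inequality, the expected maximum over the net is at most $8\Ent(1/n,\cL)$. Now apply \eqref{eq:entL}.
\end{proof}

\end{appendices}
\end{document}
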